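\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hmargin=3cm,vmargin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\sph}{\mathbb{S}^{d-1}_R}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title[A short proof of the spherical Logvinenko-Sereda-Kovrijkine inequality]
{A short proof of the Logvinenko-Sereda-Kovrijkine type inequality for spherical polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

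\begin{document}

\begin{abstract}
A short, self-contained proof is given of the inequality of Dicke and Veseli\'c that bounds
the $L^q$-norm of a polynomial on a sphere in $\RR^d$, $d\geq2$, by its $L^q$-norm on a thick subset.
A truncated logarithm of the polynomial is estimated on great circles, one linear factor at a time,
and then averaged. No Tur\'an-Nazarov lemma, Remez inequality, or covering theorem is used,
and the constant is explicit.
\end{abstract}
\maketitle

\section{Introduction and results}

The purpose of this note is to derive the uncertainty relation for spherical polynomials
of Dicke and Veseli\'c \cite{DV} from the fundamental theorem of algebra, polar coordinates,
and Jensen's inequality. The relation is of interest in control theory, where it leads to
explicit cost estimates for the heat equation on the sphere.

Its model is a theorem in Euclidean space. A function in $L^2(\RR^d)$ with Fourier support in a
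given ball is controlled by its restriction to any set that fills a fixed proportion of every cube
of some fixed size. This goes back to Panejah, Kacnel'son, and Logvinenko and Sereda, see \cite{LS}
and the account in \cite{DV}. Kovrijkine \cite{Kov} showed that the constant grows only like a
power of the inverse proportion.

To state the spherical version, let $d\geq2$ and $R>0$, and put $\sph=\{x\in\RR^d\colon|x|=R\}$.
We write $|S|$ for the surface measure of $S\subset\sph$, take $L^q$-norms with respect to this
measure, and set $\mu(S)=|S|/|\sph|$. A \emph{spherical polynomial of degree at most $N\in\NN_0$}
is the restriction to $\sph$ of a polynomial on $\RR^d$ with complex coefficients and degree at
most $N$. As in \cite{DV}, the \emph{spherical cap} $K(x,a)$ consists of the points of $\sph$
within geodesic distance $\pi a$ of $x$.

\begin{definition}[Thick sets]
Let $\gamma\in(0,1]$. A measurable set $S\subset\sph$ is \emph{$\gamma$-thick} if, for some $a>0$,
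we have $|S\cap K(x,a)|\geq\gamma|K(x,a)|$ for every $x\in\sph$.
\end{definition}

The dimension will enter only through the number
\[
  A_d=\Bigl(\frac1{2\pi}\int_{-\pi}^{\pi}|\sin t|^{d-2}\dd t\Bigr)^{-1}\geq1 .
\]
The following is \cite[Theorem~1.3]{DV}, where $c_1$ is an unspecified constant depending only on $d$.

\begin{theorem}[Dicke, Veseli\'c]\label{thm:main}
Let $S\subset\sph$ be $\gamma$-thick and let $1\leq q\leq\infty$. Every spherical polynomial $f$ of
degree at most $N$ satisfies
\begin{equation}\label{eq:main}
  \norm{f}_{L^q(\sph)}\leq\Bigl(\frac{c_1}{\gamma}\Bigr)^{2N+1/q}\norm{f}_{L^q(S)},
  \qquad c_1=\e A_d .
\end{equation}
\end{theorem}

We obtain it from a stronger inequality, which has the maximum on the left
and the geometric mean on the right.

\begin{theorem}[Geometric mean estimate]\label{thm:mean}
Let $S\subset\sph$ be measurable with $\mu(S)>0$. Every spherical polynomial $f\not\equiv0$ of degree
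at most $N$ satisfies
\begin{equation}\label{eq:mean}
  \max_{\sph}|f|\leq\Bigl(\frac{\e A_d}{\mu(S)}\Bigr)^{2N}
  \exp\Bigl(\frac1{\mu(S)}\int_S\log|f|\dd\mu\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
The Wallis integrals $W_n=\int_0^{\pi/2}\sin^nt\dd t$ satisfy
$W_{d-2}^2\geq W_{d-2}W_{d-1}=\pi/(2d-2)$. Hence $A_d=\pi/(2W_{d-2})\leq\sqrt{\pi(d-1)/2}$,
and $c_1<4\sqrt d$.
\end{remark}

For $q=2$, Theorem~\ref{thm:main} becomes a spectral inequality for the Laplace-Beltrami operator
$\Delta$ on $\sph$. This is the input for the observability estimate \cite[Theorem~1.6]{DV}.

\begin{corollary}\label{cor:spectral}
Let $S\subset\sph$ be $\gamma$-thick, let $E\geq0$, and let $f$ be a linear combination of
eigenfunctions of $-\Delta$ with eigenvalues at most $E$. Then
\[
  \norm{f}_{L^2(\sph)}\leq\Bigl(\frac{c_1}{\gamma}\Bigr)^{2RE^{1/2}+1/2}\norm{f}_{L^2(S)} .
\]
\end{corollary}

On the circle these exponents cannot be lowered.

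\begin{example}
Let $d=2$, $R=1$, and $f(x)=((1-x_1)/2)^N$, so that $f(\cos t,\sin t)=\sin^{2N}(t/2)$.
The arc $S$ given by $|t|\leq\pi\gamma$ is $\gamma$-thick, with $a=1$, and
$\norm{f}_{L^q(S)}\leq(2\pi\gamma)^{1/q}(\pi\gamma/2)^{2N}$.
Letting $\gamma\to0$ shows that the exponent in \eqref{eq:main} is optimal for $d=2$.
Taking $E=N^2$ shows that the factor $2$ in front of $RE^{1/2}$, which is not printed in
\cite[Corollary~1.5]{DV}, is needed for $d=2$. In the observability estimate this factor
affects only the unspecified constant.
\end{example}

The closest earlier work is \cite{DV} itself. From there we take the idea of restricting $f$ to the
great circles through a point where $|f|$ is large. Its Euclidean form appears in the work of
Brudnyi and Ganzburg \cite{BG} and in Kovrijkine's method. In \cite{DV}, Nazarov's version
of Tur\'an's lemma \cite{Naz} is then applied on one well-chosen arc. Other arguments on the sphere
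rest on a one-dimensional theorem in a similar way. Chen and Huang \cite{CH} use a fractal Tur\'an
lemma to treat sets of positive Hausdorff content, with a weaker dependence on $N$.
Wang \cite[Section~4]{Wang}, in a study of nodal sets, applies the trigonometric Remez inequality
on great circles through a maximum. For Remez inequalities on the sphere with a small exceptional
set, see also \cite{KSY}.

The one-dimensional devices that we use instead are classical:
\begin{itemize}
\item Treating the logarithm of a polynomial as a sum over its zeros underlies Cartan's lemma and the
Remez inequalities for logarithmic potentials, see the survey \cite{Erd}. Moving the zeros onto the
line or circle in question is an old idea, used for instance by P\'olya.
\item For polynomials on the circle, Gorbachev and Tikhonov \cite[Proposition~1.2]{GT} found the sharp
comparison between the geometric means over the whole circle and over a subset of given measure.
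Together with Mahler's bound of the maximum by the geometric mean, it gives the case $d=2$ of
Theorem~\ref{thm:mean}, for which we claim no novelty.
\end{itemize}
The contribution of this note is to put the one-dimensional estimate into a form that takes a few
lines to prove and can be integrated directly over the sphere. None of the results just cited is
used in the proofs.

\section{Proofs}\label{sec:proofs}

Given $p\in\sph$, let $\nu$ be the uniform probability measure on the equator
$V=\{v\in\sph\colon p\cdot v=0\}$, which consists of two points if $d=2$.
In polar coordinates centered at $p$, every Borel function $g\colon\sph\to[0,\infty]$ has the integral
\begin{equation}\label{eq:polar}
  \int_{\sph}g\dd\mu
  =\frac{A_d}{2\pi}\int_V\int_{-\pi}^{\pi}g(p\cos t+v\sin t)\,|\sin t|^{d-2}\dd t\dd\nu(v).
\end{equation}
The normalization is checked by taking $g=1$. We write $\log_+s=\max\{\log s,0\}$.

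\subsection{An estimate on the circle}

\begin{lemma}\label{lem:circle}
Let $Q$ be a complex polynomial in one variable of degree at most $n$ with $|Q(1)|=1$,
and let $0<\varepsilon\leq1$. Then
\[
  \frac1{2\pi}\int_{-\pi}^{\pi}\log_+\frac{\varepsilon^n}{|Q(\e^{it})|}\dd t\leq n\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $z_j=r_j\e^{i\theta_j}$, with $r_j\geq0$ and $1\leq j\leq m\leq n$, be the zeros of $Q$,
repeated according to multiplicity. We have $0<|1-z_j|\leq1+r_j$ and
\[
  |\e^{it}-z_j|^2=(1+r_j)^2\sin^2\frac{t-\theta_j}2+(1-r_j)^2\cos^2\frac{t-\theta_j}2 .
\]
Therefore
\[
  |Q(\e^{it})|=\prod_{j=1}^m\frac{|\e^{it}-z_j|}{|1-z_j|}
  \geq\prod_{j=1}^m\Bigl|\sin\frac{t-\theta_j}2\Bigr| .
\]
Since $\varepsilon^n\leq\varepsilon^m$ and $\log_+(ss')\leq\log_+s+\log_+s'$, it follows that
\[
  \log_+\frac{\varepsilon^n}{|Q(\e^{it})|}
  \leq\sum_{j=1}^m\log_+\frac{\varepsilon}{|\sin((t-\theta_j)/2)|} .
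\]
By periodicity, the integral of a summand over $[-\pi,\pi]$ does not depend on $\theta_j$.
As $|\sin(t/2)|\geq|t|/\pi$ on this interval, that integral is at most
$\int_{-\pi\varepsilon}^{\pi\varepsilon}\log(\pi\varepsilon/|t|)\dd t=2\pi\varepsilon$.
\end{proof}

\subsection{Averaging argument and the proofs of Theorems~\ref{thm:mean} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
We may assume that $\max|f|=1$. Choose $p\in\sph$ with $|f(p)|=1$ and a polynomial $P$ of degree
at most $N$ that restricts to $f$. For every $v\in V$,
\[
  Q_v(z)=z^NP\Bigl(\frac{z+z^{-1}}2\,p+\frac{z-z^{-1}}{2i}\,v\Bigr)
\]
is a polynomial of degree at most $2N$ with $|Q_v(\e^{it})|=|f(p\cos t+v\sin t)|$.
In particular, $|Q_v(1)|=1$. We bound the weight in \eqref{eq:polar} by $1$ and apply
Lemma~\ref{lem:circle} to each $Q_v$. This gives
\begin{equation}\label{eq:key}
  \int_S\log\frac{\varepsilon^{2N}}{|f|}\dd\mu
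  \leq\int_{\sph}\log_+\frac{\varepsilon^{2N}}{|f|}\dd\mu
  \leq2NA_d\,\varepsilon,\qquad0<\varepsilon\leq1 .
\end{equation}
The case $\varepsilon=1$ shows that $\log|f|$ is integrable.
Now take $\varepsilon=\mu(S)/A_d$ and divide by $\mu(S)$. We find
\[
  \frac1{\mu(S)}\int_S\log|f|\dd\mu\geq2N\log\varepsilon-2N=2N\log\frac{\mu(S)}{\e A_d},
\]
which is \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a$ be as in the definition of thickness. All caps $K(x,a)$ have the same $\mu$-measure $k>0$,
and $y\in K(x,a)$ is equivalent to $x\in K(y,a)$. By Fubini's theorem,
\[
  \gamma k\leq\int_{\sph}\mu(S\cap K(x,a))\dd\mu(x)=\int_S\mu(K(y,a))\dd\mu(y)=k\,\mu(S),
\]
so $\mu(S)\geq\gamma$. We may assume that $f\not\equiv0$. The exponential in \eqref{eq:mean} is at most
$|S|^{-1/q}\norm{f}_{L^q(S)}$, by Jensen's inequality if $q<\infty$ and trivially if $q=\infty$. Hence
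\[
  \norm{f}_{L^q(\sph)}\leq|\sph|^{1/q}\max_{\sph}|f|
  \leq\frac{c_1^{2N}}{\mu(S)^{2N+1/q}}\norm{f}_{L^q(S)} .
\]
Since $\mu(S)\geq\gamma$ and $c_1\geq1$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:spectral}}

We argue as in \cite{DV}. The eigenspaces of $-\Delta$ are the spaces of spherical harmonics of degree
$\ell\in\NN_0$, with eigenvalues $\ell(\ell+d-2)/R^2\geq\ell^2/R^2$. So $f$ is a spherical polynomial of
degree at most $\lfloor RE^{1/2}\rfloor$, and Theorem~\ref{thm:main} applies with $q=2$. \qed

\section{Discussion of the averaging argument}

The proof in \cite{DV} has four steps. It invokes the Tur\'an-Nazarov lemma, selects an arc on which
a given set has large density, passes from a supremum to an $L^q$-norm by means of an auxiliary
sublevel set, and sums over a covering by caps of bounded multiplicity.

Known results allow one to shorten this. It is observed in \cite[Section~3]{DV} that one may work with
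the whole sphere as the only cap, the covering then serving just to compare $\gamma$ with $\mu(S)$.
Also, the frequencies on a great circle are consecutive integers, so the trigonometric Remez
inequality, whose sharp form is in \cite{TY}, can replace Nazarov's lemma. The resulting proof still
needs a one-dimensional theorem on arbitrary measurable sets, its transfer to the sphere, and the
passage through sublevel sets.

In Section~\ref{sec:proofs}, the one-dimensional theorem is replaced by Lemma~\ref{lem:circle}.
Its left-hand side is subadditive over the linear factors, so the relative position of the zeros plays
no role and everything reduces to $\int_0^1\log(1/s)\dd s=1$. The lemma involves no measurable set and
holds on all great circles through $p$, so no direction has to be selected. The set $S$ first appears in
\eqref{eq:key}, through the inequality $\log\leq\log_+$, and the geometric mean then covers
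all $q$ at once.

The argument is global. It bypasses, and does not reprove, the estimates on individual caps that are
intermediate steps in \cite{DV}. As there, the final constant does not improve when the scale $a$ is small.

\end{document}
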